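\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{myremark}[theorem]{Remark}
\newcommand{\pf}{\noindent{\it Proof: }}
\newcommand{\epf}{\hspace*{\fill}$\blacksquare$\par\medskip}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Memoryless UAV Circumnavigation with a Guaranteed Closing Speed:
The Critical Range Rate Error Is $2\sqrt2/3$ of the Airspeed}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much range rate error a memoryless circumnavigation
algorithm can tolerate. A UAV of constant speed $V$ measures its range to a
stationary target, and its range rate with an arbitrary error of at most
$\delta V$. The error is said to be tolerated if the range decreases to a
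bounded value at a guaranteed linear rate, with bounded overshoot. The critical
value of $\delta$ is $2\sqrt2/3\approx0.943$. Below it, an explicit Lipschitz
and saturated algorithm closes at speed $V/10$, also under bounded range errors,
and converges globally to the desired orbit when the errors vanish. Above it, no
memoryless algorithm has a positive guaranteed closing speed, even with exact
range and no turn rate limit. For algorithms whose dependence on range reduces
to a gain far from the target, which include the known tangent-aiming and
PD-like algorithms, the critical value is only $\sqrt3/2\approx0.866$.
\end{abstract}

\begin{keywords}
Circumnavigation, UAV, measurement error, fundamental limits
\end{keywords}

\section{Introduction}

An Unmanned Aerial Vehicle (UAV) that has lost GPS may still be able to measure
its distance to a target. A basic surveillance task in this situation is
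\emph{circumnavigation}: the UAV has to approach the target and then circle it
at a prescribed radius.

In~\cite{Shames}, this task was solved from range measurements by an agent that
knows its own position. In~\cite{Matveev}, a sliding mode algorithm used range
and range rate in place of position, for a restricted set of initial states. Cao,
Muse, Casbeer, and Kingston~\cite{CMCK} obtained convergence from every initial
state with two algorithms that aim the UAV at a tangent of the orbit. Both are
\emph{memoryless}: the turn rate depends only on the current range and range
rate. Other memoryless designs include a bounded tangent-aiming
algorithm~\cite{Cao}, range rate feedback about a constant
turn~\cite{Milutinovic}, and a PD-like algorithm that also follows a moving
target~\cite{Dong}. Safety constraints were added in~\cite{Safe1,Safe2}.

Range rate is the less reliable of the two measurements~\cite{Cao,Hashemi}, and
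the effect of measurement noise was left as a question in~\cite{CMCK}. Two
responses followed. In~\cite{Hashemi}, the range rate error was modeled as white
noise, and recurrence was studied for one algorithm. In~\cite{Cao,Dong}, the
range rate was replaced by the output of a sliding mode estimator, which gives
up memorylessness and relies on accurate range. Neither response tells how far
the memoryless approach itself can be pushed when the error has no statistical
structure, as with a bias or a spoofed signal. The saturated algorithm
of~\cite{CMCK}, for example, loses global convergence under an arbitrarily small
constant bias (Remark~\ref{rem:bias}).

This paper finds the limit. Let the range rate error be at most $\delta V$, where
$V$ is the speed of the UAV. We ask for a guaranteed closing speed: the range
must decrease linearly to a bounded value, with bounded overshoot. The results
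are the following.
\begin{itemize}
\item If $\delta<2\sqrt2/3$, a saturated memoryless algorithm guarantees the
closing speed $V/10$. Far from the target, it reacts strongly to the range rate
only in thin, evenly spaced rings, which work as a ratchet.
\item If $\delta>2\sqrt2/3$, no memoryless algorithm guarantees a positive
closing speed. The best closing speed therefore jumps to zero at the threshold.
If $\delta\ge0.973$, even eventual return to a bounded range cannot be
guaranteed.
\item For algorithms in which the range acts, far away, only through a gain and
a vanishing offset, the threshold is exactly $\sqrt3/2$. This class contains the
memoryless algorithms of~\cite{CMCK,Cao,Dong,Hashemi}, so no tuning of them
matches the ratchet.
\end{itemize}
We know of no earlier bound on the tolerable error that applies to all
memoryless circumnavigation algorithms. The lower bound uses a standard device
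of worst-case estimation, namely a reading halfway between two true values. The
new step is to apply it to two flights that trace the same loop of readings in
opposite directions.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:alg}
gives the ratchet algorithm. Section~\ref{sec:stable} treats its motion under
zero or small errors. Section~\ref{sec:main} establishes the threshold
$2\sqrt2/3$, and Section~\ref{sec:simple} the threshold $\sqrt3/2$. A numerical
example and the remaining questions are in Sections~\ref{sec:example}
and~\ref{sec:conclusion}.

\section{Problem Statement}\label{sec:problem}

As in~\cite{CMCK}, the target is stationary and the UAV obeys
\begin{equation}\label{eq:uav}
\dot x=V\cos\psi,\qquad \dot y=V\sin\psi,\qquad \dot\psi=\omega,
\end{equation}
with $V$ constant. Let $r$ be the range and $r_d>0$ the desired radius. Let
$\theta_b$ be the bearing angle, measured counterclockwise from the line of
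sight to the heading. We scale time so that $V=1$ and write $u=-\omega$. Then
\begin{equation}\label{eq:polar}
\dot r=-\cos\theta_b,\qquad \dot\theta_b=-u+\frac{\sin\theta_b}{r}.
\end{equation}
The coordinates $p=r\cos\theta_b$ and $q=r\sin\theta_b$ remain valid at $r=0$.
They satisfy
\begin{equation}\label{eq:pq}
\dot p=-1+uq,\qquad \dot q=-up,\qquad r\dot r=-p .
\end{equation}
Put $\sigma=\sin\theta_b=q/r$ and $w(\sigma)=\sqrt{\max\{1-\sigma^2,0\}}$, so
that $|\dot r|=w(\sigma)$. The UAV is \emph{outbound} if $\dot r>0$ and
\emph{inbound} if $\dot r<0$. In both cases $r$ can serve as the independent
variable, and
\begin{equation}\label{eq:slope}
\frac{dq}{dr}=ru,\qquad
\frac{d\sigma}{dr}=u-\frac{\sigma}{r}=-\dot\theta_b .
\end{equation}

The readings available to the UAV are
\begin{equation}\label{eq:errors}
\tilde r=r+e,\quad z=\dot r+n,\qquad |e|\le\epsilon,\quad |n|\le\delta,
\end{equation}
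where $e(t)$ and $n(t)$ are measurable and otherwise arbitrary.

\begin{definition}\label{de:alg}
A \emph{memoryless algorithm} is a locally bounded map $F$ with closed graph that
assigns a nonempty compact interval $F(\tilde r,z)$ to each pair of readings. A
\emph{trajectory} is a solution of~\eqref{eq:pq} with $u\in F(\tilde r,z)$ almost
everywhere, for some errors satisfying~\eqref{eq:errors}.
\end{definition}

A continuous law $u=f(\tilde r,z)$ is the case $F=\{f\}$. A discontinuous law is
represented, as usual, by its Filippov or Krasovskii regularization; for example,
$\sign(0)=[-1,1]$.

We use two standard facts about locally bounded maps with closed graph and
nonempty compact convex values. They send compact sets to compact sets and
connected sets to connected sets. A differential inclusion with such a right-hand
side has a solution through every point, and the solution can be continued as
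long as it stays in a compact subset of the domain~\cite[\S7]{Filippov}. Since
$|\dot r|\le1$, every trajectory can be continued for all $t\ge0$.

\begin{definition}\label{de:tol}
An algorithm \emph{tolerates} $(\delta,\epsilon)$ with \emph{closing speed}
$c>0$ if there is a constant $D$ such that every trajectory, from every initial
state, satisfies
\begin{equation}\label{eq:closing}
r(t)\le\max\{r(0)-ct,\,0\}+D,\qquad t\ge0 .
\end{equation}
\end{definition}

The objective is to tolerate as large a $\delta$ as possible, while producing the
exact orbit when the errors vanish. Under large errors, \eqref{eq:closing} asks
only that the UAV come within a fixed range of the target and remain there.

\section{Algorithm}\label{sec:alg}

Let
\[
\delta^\star=w(1/3)=\frac{2\sqrt2}{3}.
\]
If $\delta<\delta^\star$, then $z$ has the sign of $\dot r$ whenever $\sigma$ lies
in an interval slightly larger than $[-\frac13,\frac13]$. For other values of
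$\sigma$, the sign may be false.

The idea is to consult $z$ at ranges where the UAV will arrive with $\sigma$ in
the reliable interval. These ranges form thin rings, called \emph{gates}. Between
two gates the UAV turns gently, so that $\sigma$ changes by about $\frac23$. In a
gate it turns hard if $z$ reports that it is outbound. It will be shown that in
every revolution the inbound UAV slips through one gate, and that the same gate
turns it back on its way out.

Fix $0\le\delta<\delta^\star$, $\epsilon\ge0$, and a turn rate limit $k>1/r_d$.
This is the condition on $k$ required by the saturated algorithm of~\cite{CMCK}.
Choose $s\in(\frac13,\frac25]$ with $w(s)>\delta$, and set
\begin{equation}\label{eq:par}
\begin{gathered}
\eta=w(s)-\delta,\quad \mu=\tfrac14\left(s-\tfrac13\right),\quad
W=4\epsilon+\tfrac4k,\\
L=\max\{r_d,\,W/\mu\},\qquad a=\frac{2}{3L}.
\end{gathered}
\end{equation}
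For $j\ge1$, gate $j$ is the interval $[jL,jL+W]$. The intervals between
consecutive gates are called \emph{gaps}. Let $\Delta(r)$ be the distance from $r$
to the nearest midpoint of a gate, and let $\sat(v)=\min\{1,\max\{0,v\}\}$.

The algorithm is $u=f(\tilde r,z)$ with
\begin{align}
f(r,z)&=\alpha(r)+\bigl(k-\alpha(r)\bigr)\,\beta(r)\,\sat(z/\eta),
\label{eq:law}\\
\alpha(r)&=a+\frac{1-ar_d}{\max\{r,r_d\}},\label{eq:alpha}\\
\beta(r)&=\max\Bigl\{\sat\bigl(2-k(\Delta(r)-\epsilon)\bigr),\,
\frac{r_d|r|}{r_d^2+r^2}\Bigr\}.\label{eq:beta}
\end{align}
Since $a\le\alpha\le1/r_d$, we have $a\le f\le k$. The function $f$ is globally
Lipschitz. The second entry in~\eqref{eq:beta} supplies damping near the orbit
and fades at large range.

\section{Stable Motion}\label{sec:stable}

The clockwise orbit of radius $r_d$ is the point $(p,q)=(0,r_d)$. The next
theorem is stated for a general $\beta$, because it is needed again in
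Section~\ref{sec:simple}.

\begin{theorem}\label{th:stable}
Let $f$ be given by~\eqref{eq:law} and~\eqref{eq:alpha}, with $0<a\le1/r_d<k$ and
$\eta>0$. Let $\beta:\mathbb R\to[0,1]$ be Lipschitz, with $\beta(0)=0$ and
$\beta(r)>0$ for $r>0$.
\begin{itemize}
\item[(i)] Without errors, $(0,r_d)$ is globally asymptotically stable.
\item[(ii)] Suppose that $f$ tolerates $(\delta,\epsilon)$. For every $\xi>0$
there is $\nu>0$ such that $\limsup_{t\to\infty}|r(t)-r_d|\le\xi$ whenever the
errors satisfy both~\eqref{eq:errors} and $|e|+|n|\le\nu$.
\end{itemize}
\end{theorem}

\pf (i) The function $f(r,-p/r)$ is locally Lipschitz in $(p,q)$. This includes
the origin, because $\beta(r)=O(r)$ and the gradient of $p/r$ is $O(1/r)$.
Consider the following variant of the Lyapunov function in~\cite{CMCK}:
\[
\mathcal V=r-q+\int_{r_d}^{r}\bigl(\rho\,\alpha(\rho)-1\bigr)\,d\rho .
\]
The integrand equals $\rho/r_d-1$ for $\rho\le r_d$ and $a(\rho-r_d)$ for
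$\rho\ge r_d$. Hence $\mathcal V$ is $C^1$, nonnegative, and proper, and it
vanishes only at $(0,r_d)$. By~\eqref{eq:pq},
\[
\dot{\mathcal V}=\bigl(u-\alpha(r)\bigr)p,
\]
which is negative for $p<0$ and zero for $p\ge0$. This gives stability and
boundedness.

Let $\Omega$ be the positive limit set of a solution. It is compact and
invariant, and $\mathcal V$ is constant on it. Thus $p\ge0$ on $\Omega$, and $r$
is nonincreasing along solutions in $\Omega$. Take the solution starting from a
point of $\Omega$ with least $r$. It has constant range, so $p\equiv0$ and
$\alpha(r)q=1$. This forces $q=r=r_d$. Therefore $\mathcal V=0$ on $\Omega$, and
$\Omega=\{(0,r_d)\}$.

(ii) By (i), there is a time $\tau$ at which all error-free solutions starting in
the compact set $\{r\le D\}$ are within $\xi/2$ of $(0,r_d)$. The errors change
$u$ by at most $\nu$ times the Lipschitz constant of $f$. By Gronwall's
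inequality, for small $\nu$ the perturbed solutions starting in this set are
within $\xi$ of $(0,r_d)$ at time $\tau$. By~\eqref{eq:closing}, every trajectory
is in $\{r\le D\}$ at all large times $t$. It is therefore within $\xi$ of
$(0,r_d)$ at the times $t+\tau$.
\epf

\section{Main Result}\label{sec:main}

The following theorem identifies $\delta^\star$ as the threshold.

\begin{theorem}\label{th:main}
For the UAV~\eqref{eq:uav} with the readings~\eqref{eq:errors}, the following
statements hold.
\begin{itemize}
\item[(i)] If $\delta<\delta^\star$, then for every $\epsilon\ge0$ and $k>1/r_d$,
the algorithm~\eqref{eq:par}--\eqref{eq:beta} tolerates $(\delta,\epsilon)$ with
closing speed $1/10$.
\item[(ii)] Let $\delta^\star<\delta<1$ and $\epsilon=0$. Put
$s_0=\sqrt{1-\delta^2}$ and $\lambda=(1-s_0)/(2s_0)>1$. Every memoryless
algorithm has at least one of two defects:
\begin{itemize}
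\item[(a)] for every $R$, some trajectory has $r(t)\ge R$ for all $t\ge0$;
\item[(b)] for every sufficiently large $r_1$, some trajectory starts at range
$r_1$ and reaches range $\lambda r_1$.
\end{itemize}
Hence no memoryless algorithm tolerates any $\delta>\delta^\star$.
\item[(iii)] If $\delta\ge0.973$, every memoryless algorithm has defect (a).
\end{itemize}
\end{theorem}

Three lemmas prepare the proof. The first describes the ratchet, and the other
two concern arbitrary algorithms.

\subsection{The ratchet}

Consider the algorithm of Section~\ref{sec:alg}. Since $W\le\mu L$, both numbers
$(L\pm W)a$ are within $\frac23\mu$ of $\frac23$. We can therefore choose
$0<a_-<a<a_+$ with
\begin{equation}\label{eq:apm}
(L-W)a_-\ge\tfrac23-\mu,\qquad (L+W)a_+\le\tfrac23+\mu .
\end{equation}
Call the part of a gate where $\Delta(r)\le1/k$ its \emph{core}. The first entry
in~\eqref{eq:beta}, evaluated at $\tilde r$, is $1$ when $r$ is in a core and $0$
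when $r$ is in a gap. If $|\sigma|\le s$, then $z\ge\eta$ for an outbound UAV and
$z\le-\eta$ for an inbound one. Finally, as $r\to\infty$, $\alpha$ tends to $a$
and the second entry in~\eqref{eq:beta} tends to $0$.

Consequently there is $R_1\ge4L$ such that, for $r\ge R_1$, the quantity
$v=u-\sigma/r$ in~\eqref{eq:slope} satisfies:
\begin{itemize}
\item[(S1)] $v\ge a_-$ always;
\item[(S2)] $v\le a_+$ in a gap, and also whenever the UAV is inbound with
$|\sigma|\le s$;
\item[(S3)] $v\ge k/2$ in a core, if the UAV is outbound with $|\sigma|\le s$.
\end{itemize}

By (S1), $\theta_b$ decreases strictly while $r\ge R_1$. The flight then
alternates between inbound legs, on which $\sigma$ falls from $1$ to $-1$, and
outbound legs, on which it rises from $-1$ to $1$. A range at which $\sigma=1$ is
called a \emph{peak}.

\begin{lemma}\label{lem:ratchet}
Suppose that $r\ge R_1$ between two consecutive peaks $\rho$ and $\rho'$, and
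that $jL<\rho\le(j+1)L$. Then $\rho'<jL$.
\end{lemma}

\pf We follow the revolution in three steps.

Step 1: The inbound leg passes gate $j-1$. From $\rho$ down to
$\min\{\rho,jL+W\}$, the UAV is in a gap. By (S2) and~\eqref{eq:apm}, it ends this
stretch with $\sigma\ge\frac13-\mu$. The remaining distance to $(j-1)L$ is at most
$L+W$. As long as $\sigma\ge-s$, (S2) shows that $\min\{\sigma,s\}$ falls by at
most $a_+$ per unit of range. Hence the leg reaches $(j-1)L$, with
\[
\sigma\ge\tfrac13-\mu-\left(\tfrac23+\mu\right)=-\tfrac13-2\mu>-s .
\]

Step 2: If the outbound leg returns to $(j-1)L$, then $\sigma\ge-s$ there. Let the
inbound leg end at range $(j-1)L-\ell$. If $\ell\ge L-W$, then
$a_-\ell\ge\frac23-\mu$. If $\ell<L-W$, the last stretch of the inbound leg lies
in a gap, so Step 1 and (S2) give $a_+\ell\ge\frac23-2\mu$. In this case
also $(a_+-a_-)\ell\le2\mu$, by~\eqref{eq:apm}. In both cases,
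\[
a_-\ell\ge\tfrac23-4\mu=1-s .
\]
By (S1), the outbound leg has $\sigma\ge-1+a_-\ell\ge-s$ at $(j-1)L$.

Step 3: The outbound leg ends before $jL$. Suppose that it reaches $jL$. The core
of gate $j-1$ has length $2/k$, and $2s<1$. By Step 2 and (S3), the UAV leaves
that gate with $\sigma\ge s$. After the next gap, (S1) gives
$\sigma\ge s+\frac23-\mu=1+3\mu$, which is impossible.
\epf

\subsection{Arbitrary algorithms}

Now let $\delta^\star<\delta<1$ and $\epsilon=0$, and let $F$ be a memoryless
algorithm that does not have defect (a). Fix $R_0>0$ such that
\begin{equation}\label{eq:H}
\text{no trajectory has } r(t)\ge R_0 \text{ for all } t\ge0 .
\end{equation}

\begin{lemma}\label{lem:sign}
After replacing $(q,F)$ by $(-q,-F)$ if necessary, $rF(r,z)\subset(1,\infty)$ for
all $r\ge R_0$ and $|z|\le\delta$.
\end{lemma}

\pf The union $S$ of these sets $rF(r,z)$ is connected. If $\pm1\in rF(r,z)$, the
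constant reading $z$ can hold the UAV at $(p,q)=(0,\pm r)$, contrary
to~\eqref{eq:H}. So $\pm1\notin S$.

Suppose that $S\subset(-1,1)$, and solve
\[
dq/dr\in rF\bigl(r,\tfrac12w(q/r)\bigr),\qquad q(R_0)=0 .
\]
Then $|q|<r$ for all $r\ge R_0$. With $\dot r=w(q/r)$, this is a trajectory that
stays outbound forever, and its error is at most $\frac12$. This again
contradicts~\eqref{eq:H}.

Thus $S$ lies in $(1,\infty)$ or in $(-\infty,-1)$. The change
$(q,u)\mapsto(-q,-u)$ preserves~\eqref{eq:pq} and the readings, and it exchanges
the two cases.
\epf

\begin{definition}\label{de:branch}
A \emph{branch} consists of an absolutely continuous function $q(r)$ on a compact
interval in $[R_0,\infty)$ and a measurable reading $z(r)\in[-\delta,\delta]$,
such that $|q(r)|\le r$ and $q'(r)\in rF(r,z(r))$ almost everywhere. It is
\emph{outbound} if $|z-w(q/r)|\le\delta$ throughout, and \emph{inbound} if
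$|z+w(q/r)|\le\delta$ throughout.
\end{definition}

Such branches can be flown in finite time. Indeed, on an interval $[r_-,r_+]$,
Lemma~\ref{lem:sign} and compactness give $q'\ge1+c_0$ for some $c_0>0$. Hence
\[
r^2-q^2\ge2c_0(r_+-r)(r-r_-),
\]
and $\int dr/w(q/r)$ is finite. Put $\dot r=w(q/r)$ on an outbound branch and
$\dot r=-w(q/r)$ on an inbound one. With $p=-r\dot r$ and $u=q'/r$, this
solves~\eqref{eq:pq} with $|n|\le\delta$. Inbound and outbound flights can be
joined on the lines $q=\pm r$, where $p=0$.

The reading $z=\frac12w(q/r)$ always gives an outbound branch, and
$z=-\frac12w(q/r)$ always gives an inbound one. We call these the \emph{default
readings}. Where $|q|\ge s_0r$ we have $w(q/r)\le\delta$, so there $z=0$ gives a
branch of both kinds. By~\eqref{eq:H}, no outbound branch can be continued to all
large $r$.

\begin{lemma}\label{lem:compare}
Let $O$ be an outbound branch and $N$ an inbound branch on $[r_1,r_2]$, where
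$r_1\ge2R_0$. If
\[
O(r_1)=N(r_1)\le-s_0r_1\quad\text{and}\quad N(r_2)\ge s_0r_2,
\]
then $O(r_2)>N(r_2)$.
\end{lemma}

\pf Assume that $O(r_2)\le N(r_2)$. We construct a trajectory that
violates~\eqref{eq:H}.

Step 1: Extension of the branches. Extend $O$ and $N$ to the left by one common
solution with $z=0$. Its slope exceeds $1$, so it stays in $q\le-s_0r$ and meets
$q=-r$ at some $r_-\ge r_1/2\ge R_0$. Extend $N$ to the right with $z=0$. This
extension stays in $q\ge s_0r$, so it is both inbound and outbound. It must
therefore meet $q=r$ at some finite $r_+$. Extend $O$ to $[r_2,r_+]$ with the
default reading, and let it follow $N$ if the two meet in that interval.

Now $O$ is outbound and $N$ is inbound on $[r_-,r_+]$, with
\[
O(r_-)=N(r_-)=-r_-,\qquad N(r_+)=r_+ .
\]
Moreover $O(r)<r$ for $r<r_+$, because $r-O(r)$ is strictly decreasing.

Step 2: The trap. Start at any point with $q=r\ge r_+$. Fly inbound with the
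default reading, and follow $N$ if it is met. This flight never passes above $N$,
so it reaches $q=-r$ at a range of at least $r_-$.

From there, fly outbound with the default reading. Follow $O$ if it is met, and
resume the default reading beyond $r_+$. This flight never passes above $O$, so it
reaches $q=r$ at a range of at least $r_+$.

The two flights can be repeated indefinitely within $r\ge r_-$. Each repetition
changes $\theta_b$ by $2\pi$, and $\dot\theta_b$ is bounded on bounded time
intervals. The resulting trajectory is thus defined for all $t\ge0$, which
contradicts~\eqref{eq:H}.
\epf

\subsection{Proof of Theorem~\ref{th:main}}

(i) Let $T=2\pi/a_-$. Suppose that $r\ge R_1$ on $[t_0,t]$, and let
$\rho_1,\dots,\rho_m$ be the peaks in this interval. By (S1), they divide it into
$m+1$ parts, each of length at most $T$. If $m\ge1$, Lemma~\ref{lem:ratchet} gives
\begin{equation}\label{eq:peaks}
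\rho_m\le\rho_1-(m-2)L .
\end{equation}
Since $|\dot r|\le1$ and $t-t_0\le(m+1)T$, it follows that
\begin{equation}\label{eq:far}
r(t)\le r(t_0)-\frac LT\,(t-t_0)+2T+3L .
\end{equation}
This also holds if $m=0$, because then $t-t_0\le T$.

For any $t$ with $r(t)>R_1$, take the least possible $t_0$. Then $t_0=0$ or
$r(t_0)=R_1$. Hence~\eqref{eq:closing} holds with $c=L/T$ and $D=R_1+2T+3L$.
By~\eqref{eq:apm} and $\mu\le\frac1{60}$,
\[
\frac LT=\frac{La_-}{2\pi}\ge\frac{0.65}{2\pi}>\frac1{10}.
\]

(ii) Assume that (a) fails, so that Lemmas~\ref{lem:sign} and~\ref{lem:compare}
apply. Fix $r_1\ge2R_0$, put $C=(1-s_0)r_1$, and define
\begin{align*}
\zeta(r,q)&=\tfrac12\left[w\left(\tfrac qr\right)
-w\left(\tfrac{q-C}{r}\right)\right],\\
E(r,q)&=\tfrac12\left[w\left(\tfrac qr\right)
+w\left(\tfrac{q-C}{r}\right)\right].
\end{align*}
The function $\zeta$ is continuous, and $|\zeta|\le\frac12$. Choose solutions on
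$[r_1,\infty)$ of
\[
P'\in rF\bigl(r,\zeta(r,P)\bigr),\qquad
Q'\in rF\bigl(r,-\zeta(r,Q)\bigr),
\]
with $P(r_1)=Q(r_1)=-s_0r_1$. Let $r_2\in(r_1,\infty]$ be the first range at which
\[
\max\{P(r),Q(r)\}=C+s_0r .
\]
Both functions increase, and $C+s_0r\le r$. So $P$, $Q$, $P-C$, and $Q-C$ all lie
in $[-r,r]$ up to $r_2$.

Subtracting a constant does not change a slope. Thus $P-C$ is a branch with the
same reading as $P$, and $Q-C$ is a branch with the same reading as $Q$. We assign
their directions as follows.
\begin{center}
\begin{tabular}{cccc}
\hline
branch & reading & direction & size of error\\
\hline
$P$   & $\zeta(r,P)$  & outbound & $E(r,P)$\\
$Q$   & $-\zeta(r,Q)$ & inbound  & $E(r,Q)$\\
$P-C$ & $\zeta(r,P)$  & inbound  & $E(r,P)$\\
$Q-C$ & $-\zeta(r,Q)$ & outbound & $E(r,Q)$\\
\hline
\end{tabular}
\end{center}
When $|q|\le r$ and $|q-C|\le r$, the inequality between the arithmetic and
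quadratic means gives
\[
E(r,q)^2\le1-\frac{q^2+(q-C)^2}{2r^2}.
\]
All four errors are therefore at most $\delta$, provided that
\begin{equation}\label{eq:adm}
q^2+(q-C)^2\ge2s_0^2r^2\quad\text{for } q\in\{P(r),Q(r)\}.
\end{equation}

We claim that $r_2$ cannot be finite with~\eqref{eq:adm} valid on $[r_1,r_2]$.
Otherwise, one of two cases occurs.
\begin{itemize}
\item If $Q(r_2)\ge P(r_2)$, then $Q(r_2)=C+s_0r_2$. The pair $(O,N)=(P,Q)$
contradicts Lemma~\ref{lem:compare}.
\item If $P(r_2)\ge Q(r_2)$, then $P(r_2)-C=s_0r_2$. The pair $(O,N)=(Q-C,P-C)$
contradicts Lemma~\ref{lem:compare}.
\end{itemize}
This proves the claim.

The left side of~\eqref{eq:adm} is at least $C^2/2$. So~\eqref{eq:adm} holds for
$r\le C/(2s_0)=\lambda r_1$, and the claim gives $r_2>\lambda r_1$. Hence $P$ is an
outbound branch on $[r_1,\lambda r_1]$, which is defect (b).

Both defects are incompatible with~\eqref{eq:closing}: take $R>D$ in (a), and
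$(\lambda-1)r_1>D$ in (b). Increasing $\delta$ or $\epsilon$ only adds
trajectories, so no $\delta>\delta^\star$ is tolerated.

(iii) It suffices to take $\delta=0.973$ and $\epsilon=0$. Then $s_0<0.231$, and
\begin{equation}\label{eq:num}
(\delta-s_0)(1-s_0)>0.57>2s_0(1+s_0).
\end{equation}
Assume that (a) fails, and use the construction in (ii). The slopes of $P$ and $Q$
exceed $1$, so $r\le q+(1+s_0)r_1$ for $q\in\{P(r),Q(r)\}$. The vector
$(\delta+s_0,\delta-s_0)$ has length $\sqrt2$. The Cauchy--Schwarz inequality
and~\eqref{eq:num} give
\begin{align*}
\sqrt2\sqrt{q^2+(C-q)^2}&\ge2s_0q+(\delta-s_0)C\\
&\ge2s_0\bigl(q+(1+s_0)r_1\bigr)\ge2s_0r .
\end{align*}
Thus~\eqref{eq:adm} holds for all $r\ge r_1$, and the claim gives $r_2=\infty$.
Then $P$ is outbound forever, contrary to~\eqref{eq:H}.
\epf

\begin{myremark}
Defect (a) holds for every $\delta>\delta^\star$ if
\[
r\min\{|u|:u\in F(r,z),\ |z|\le\tfrac12\}\to\infty
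\]
as $r\to\infty$. Indeed, for large $r_1$ the function $P$ would then be too steep
to remain in $|q|\le r$ on $[r_1,\lambda r_1]$.
\end{myremark}

\section{A Simpler Algorithm and Its Limit}\label{sec:simple}

The ratchet keeps using the range however far away the target is. This section
shows how much is lost without that feature.

\begin{definition}\label{de:unsch}
A memoryless algorithm is \emph{unscheduled} if, for all large $r$,
\[
F(r,z)=\kappa(r)\,G\bigl(z+b(r)\bigr).
\]
Here $\kappa$ and $b$ are continuous, $\kappa\ge\kappa_0>0$, and $b(r)\to0$ as
$r\to\infty$. The map $G$ has the regularity required in Definition~\ref{de:alg}.
\end{definition}

Both algorithms of~\cite{CMCK} are unscheduled, with $b=w(r_d/r)-1$. The smooth one
has $\kappa=2kr$ and $G(z)=z+1$. The saturated one has $\kappa=k$ and
$G(z)=\sign(z+1)$. The memoryless algorithms of~\cite{Cao,Hashemi} have
$\kappa=k$, $G(z)=z+1$, and an offset $b$ of the same form. The PD-like algorithm
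of~\cite{Dong}, with or without input saturation, does not depend on $r$ for
$r\ge2r_d$.

A further example uses range rate feedback about a constant turn, in the spirit
of~\cite{Milutinovic}:
\begin{equation}\label{eq:simple}
f(r,z)=\frac1{r_d}+\Bigl(k-\frac1{r_d}\Bigr)
\sat\Bigl(\frac r{r_d}\Bigr)\sat\Bigl(\frac z\eta\Bigr).
\end{equation}
Theorem~\ref{th:stable} applies to it with $a=1/r_d$.

\begin{theorem}\label{th:simple}
If $\delta<\sqrt3/2$, $\epsilon\ge0$, and $k>1/r_d$, then~\eqref{eq:simple}
tolerates $(\delta,\epsilon)$ for a suitable $\eta>0$. If $\delta>\sqrt3/2$, no
unscheduled algorithm tolerates $(\delta,0)$.
\end{theorem}

\pf For the first statement, choose $s\in(\frac12,1)$ with $\eta=w(s)-\delta>0$,
and put $a=1/r_d$. Let $r\ge R_1>r_d+\epsilon$ and $\nu=1/R_1$. We always have
$a\le u\le k$. When $|\sigma|\le s$, we have $u=a$ inbound and $u=k$ outbound.
By~\eqref{eq:slope}, an inbound leg lowers the range by at least
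\[
\frac{2s}{a+\nu}+\frac{2-2s}{k+\nu},
\]
and an outbound leg raises it by at most
\[
\frac{2s}{k-\nu}+\frac{2-2s}{a-\nu}.
\]
As $\nu\to0$, the difference tends to $(4s-2)(1/a-1/k)>0$. For large $R_1$,
successive peaks therefore decrease by at least some fixed $L>0$.
So~\eqref{eq:peaks} and~\eqref{eq:far} hold with $T=2\pi/(a-\nu)$, and
\eqref{eq:closing} follows as before.

For the second statement, we construct, for every large $r_0$, a trajectory with
$r(0)=r_0$ and
\begin{equation}\label{eq:stall}
r(r_0/2)\ge r_0-M,
\end{equation}
where $M$ does not depend on $r_0$. This rules out~\eqref{eq:closing}. On the time
interval $[0,r_0/2]$ we have $r\ge r_0/2$, so we may assume that
$|b(r)|\le\delta-\sqrt3/2$. There are two cases.

Case 1: $0\in G(z_0)$ for some $|z_0|\le\frac16$. Start with $\dot r=0$ and report
$z=z_0-b(r)$. The UAV can then fly straight. Along this line,
$0\le\dot r\le\frac12$ up to time $r_0/2$. The error is at most
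$\frac23+|b|<\delta$, and~\eqref{eq:stall} holds with $M=0$.

Case 2: The compact interval $G([-\frac16,\frac16])$ does not contain $0$. By
reflection, assume that it lies in $[g_0,\infty)$ with $g_0>0$. Report
\[
z=-\tfrac16\cos3\theta_b-b(r).
\]
The error is at most $\delta$, because
\[
\left|\cos\theta-\tfrac16\cos3\theta\right|
=\left|\tfrac32\cos\theta-\tfrac23\cos^3\theta\right|\le\tfrac{\sqrt3}{2}.
\]
This inequality is familiar from third harmonic injection in power
inverters~\cite{PWM}.

Select $u=\kappa(r)g(\theta_b)$, where $g(\theta)=\max G(-\frac16\cos3\theta)$ is a
bounded Borel function. For large $r_0$, we have
$\dot\theta_b\le-\kappa_0g_0/2$. With $\theta_b$ as the independent variable,
Carath\'eodory's existence theorem gives such a trajectory on $[0,r_0/2]$.

The function $g$ has period $2\pi/3$. Hence
$J(\theta)=\int_0^\theta\cos\phi\,/g(\phi)\,d\phi$ has period $2\pi$ and is
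bounded. By~\eqref{eq:polar},
\[
\frac{d}{dt}\left[\int_{r_0}^{r}\kappa(\rho)\,d\rho-J(\theta_b)\right]
=-\frac{\sin\theta_b\cos\theta_b}{r\,g(\theta_b)} .
\]
The right side has magnitude at most $1/(g_0r_0)$. Integration
gives~\eqref{eq:stall} with $M=(2\max|J|+1/g_0)/\kappa_0$.
\epf

\begin{myremark}\label{rem:bias}
The saturated algorithm of~\cite{CMCK} tolerates no $\delta>0$. Outside the orbit
it is $u=k\sign(z+w(r_d/r))$. Under the constant error $n=\delta$, it gives $u=k$
for every heading as soon as $w(r_d/r)>1-\delta$. A distant UAV then flies one
fixed circle of radius $1/k$ forever.
\end{myremark}

\section{Numerical Example}\label{sec:example}

The figures below come from the formulas above, not from simulation. Take $V=1$,
$r_d=10$, and $k=0.12$, the values used for the saturated algorithm in~\cite{CMCK}.

With the bias $n=0.01$, that algorithm applies a constant turn wherever $r>71$.
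Its turning circle has diameter less than $17$. A UAV that starts beyond range
$88$ therefore never comes within range $71$.

Now let $\delta=0.9$ and $\epsilon=0$. By Theorem~\ref{th:simple}, no unscheduled
algorithm has a guaranteed closing speed. With $s=\frac25$, \eqref{eq:par} gives
$\eta\approx0.0165$, $W=100/3$, $L=2000$, and $a=1/3000$. The resulting ratchet
respects the same turn rate limit and has closing speed $0.1$.

The spacing $L$, and with it the constant $D$ from the proof, is large here. Both
grow without bound as $\delta\uparrow\delta^\star$. The ratchet serves to locate
the threshold, and these constants have not been optimized.

\section{Conclusion and Future Work}\label{sec:conclusion}

Memoryless feedback of range and range rate can guarantee a positive closing speed
when the range rate error is below $2\sqrt2\,V/3$, and it cannot when the error
bound is larger. For unscheduled algorithms, the corresponding limit is
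$\sqrt3\,V/2$. The lower bounds do not apply to algorithms with memory, which can
recover the range rate from an exact range~\cite{Cao}.

Three questions remain. The behavior exactly at the two thresholds is not settled.
If one asks only for eventual return to a bounded range, allowing overshoot
proportional to the initial range, Theorem~\ref{th:main} places the critical
$\delta$ between $2\sqrt2/3$ and $0.973$ but does not determine it. Finally, the
smallest possible $D$ near the threshold, under a given turn rate limit, is
unknown.

\end{document}
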